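\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Random selection of factors is asymptotically optimal for keeping large correlation errors rare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inner product of two random directions in a high-dimensional space is almost Gaussian.
We show that arbitrary independent random vectors share this property, once they are conditioned on a small amount of information and centered.
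We use this to determine how well a factor model can reproduce a correlation matrix when its factors are fitted to the data.
To reproduce all but a fraction $\delta$ of the correlations within $\vep$, the best fitted model needs $(2+o(1))\vep^{-2}\ln(1/\delta)$ factors in the worst case, as first $\vep\to0$ and then $\delta\to0$.
Random factors need the same number.
For every $p>2$, the worst-case $p$th mean error of the best approximation by any matrix of rank $k$ is asymptotic to $(\E|Z|^p)^{1/p}/\sqrt k$, where $Z$ is standard normal.
This is again the error of random factors.
The threshold is sharp: at $p=2$ the optimal constant drops to one half of the random one.
\end{abstract}

\section{Introduction}

\subsection{Inner products in a high-dimensional space}
A normalized time-series is a unit vector, and a correlation coefficient is an inner product.
Two independent random directions in $\R^k$ have an inner product that is nearly normal, with variance $1/k$.
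Hence, if many time-series are placed in $k$ dimensions at random, their correlations acquire Gaussian errors of size $k^{-1/2}$.

Carefully placed vectors need not behave in this way.
Their inner products can be mostly zero, or all of the same modulus.
One might therefore hope that a representation fitted to the data could cut off the Gaussian tail of the errors.
We show that for some data sets this is impossible.

\subsection{Factor models}
A linear factor model replaces a correlation matrix by a matrix of low rank.
Principal component analysis (PCA) does this with the least mean square error \citep{ey}.
\citet{tlv} proposed instead a random factor model (RFM), whose factors do not depend on the data.
They proved that a normalized covariance is off by more than $\vep$ with probability at most $8/(k\vep^2)$, where $k$ is the number of factors.
They also compared the quantiles of the correlation errors of the RFM and of PCA on equity returns, and found the RFM competitive.
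This raises the question of how much the best possible choice of factors can gain over a random one.

\subsection{Choice of factors}
The RFM is built on the random projection of \citet{jl}.
Linear maps that are chosen \emph{without seeing the data} are well understood.
\citet{jw} and \citet{kmn} showed that they need a dimension of order $\vep^{-2}\ln(1/\delta)$ to achieve accuracy $\vep$ with failure probability $\delta$.
\citet{bgk} found the sharp constant for the preservation of squared lengths.

For representations that \emph{may depend on the data}, the known results give orders of magnitude.
For the largest error, the lower bounds are due to \citet{ln} and \citet{ak}, and \citet{jain} recently matched them in all ranges of the parameters.
Approximation of matrices in the maximum norm is studied by \citet{jkn} and \citet{bud}.
Closest to the present question, \citet{bfl} proved that random projection has the optimal order for moments of the distortion of distances.
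These results leave a constant factor open, and that factor is precisely the gain from fitting.

A sharp constant is known in one special case.
If the approximating matrix must itself be a correlation matrix, the inequalities of \citet{welch} and \citet{sid} show that random directions are asymptotically optimal for the even moments of the error.
Their example is the identity matrix.
It says nothing once specific risks are allowed, since then the identity needs no factors at all.

\subsection{Gaussian structure and mixtures}
Our lower bounds come from writing a probability measure as a mixture of well-behaved measures at a small cost in entropy.
Decompositions of this kind have been obtained by conditioning on coordinates \citep{rt}, by tilting \citep{austin}, and by stochastic localization \citep{eldan}.
Ours uses the optimality condition for a maximum likelihood mixture \citep{lindsay}.
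We then prove a central limit theorem for inner products of the components.
For log-concave vectors such a limit theorem was studied by \citet{jlv}, but our components have no convexity and may be discrete.
The conclusion resembles the convolution theorem of \citet{hajek}: the error of any procedure contains an independent Gaussian part.

\subsection{This study}
We prove that random factors are asymptotically minimax among all fitted factor models, constant included, for the high quantiles of the error and for every moment of order $p>2$.
For the moments, the competitors may be arbitrary matrices of rank $k$.
We also prove that at no quantile, the median included, can fitting do more than halve the worst-case error.

Section 2 defines the problem, presents the results and proves the upper bounds.
Section 3 describes the hard data set.
Section 4 explains why the errors of every factor model are conditionally Gaussian, and Section 5 discusses the results.
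The lower bounds are proven in Appendix A, using a universality theorem proven in Appendix B.

\section{Random and fitted factor models}

\subsection{Notations}
The data are unit vectors $x_1,\dots,x_N\in\R^d$, with correlation matrix $C_{ij}=x_i\cdot x_j$.
The number of factors is $k$.
We write $\Av$ for the average over the pairs $i\ne j$.
The Euclidean norm of a matrix or a tensor is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and the sum of the singular values is $\|\cdot\|_*$.
Throughout, $Z$ is a standard normal variable independent of everything else, and
\[
\gamma_p=(\E|Z|^p)^{1/p},\qquad \Prob[|Z|>z_\delta]=\delta .
\]

\subsection{Linear factor models}
A \emph{$k$-factor model} assigns to each time-series a loading vector $f_i\in\R^k$ with $|f_i|\le1$.
The remaining variance $1-|f_i|^2$ is specific risk.
The model matrix is $R_{ij}=f_i\cdot f_j$, and the errors are $e_{ij}=R_{ij}-C_{ij}$ for $i\ne j$.
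The loadings may depend on $C$ in any way.

The best accuracy that can be guaranteed for $N$ time-series is measured by
\begin{align*}
Q_\delta(N,k)&=\sup_C\,\inf_R\,\min\bigl\{\vep\ge0:\ \Av\mathbf 1_{\{|e_{ij}|>\vep\}}\le\delta\bigr\},\\
M_p(N,k)&=\sup_C\,\inf_R\,\bigl(\Av|e_{ij}|^p\bigr)^{1/p}.
\end{align*}
Here $C$ runs over the $N\times N$ correlation matrices and $R$ over the $k$-factor models.
We define $M_p^*\le M_p$ by letting $R$ run over all real matrices of rank at most $k$.
Finally, $k(\vep,\delta)$ is the least $k$ such that $Q_\delta(N,k)\le\vep$ for all $N$.

\subsection{Random factor model}
Let $B$ be a $k\times d$ matrix with independent $N(0,1)$ elements, and put $f_i=Bx_i/|Bx_i|$.
We call this the RFM.
It is the limit of the correlations of the series $B^TBx_i$ of \citet{tlv} for long time-series, since $BB^T/d\to I$ as $d\to\infty$.

In the RFM, $R_{ij}$ is the uncentered sample correlation of $k$ independent normal pairs $(\zeta,\zeta')$ with correlation $\rho=C_{ij}$.
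Thus $|e_{ij}|$ is at most a constant times the sum of the deviations of the three sample second moments.
In particular, each moment of $\sqrt k\,e_{ij}$ is bounded uniformly in $k$ and $\rho$.
To first order, $e_{ij}$ is the sample mean of $\zeta\zeta'-\rho(\zeta^2+\zeta'^2)/2$, a variable with variance $(1-\rho^2)^2\le1$.
The central limit theorem, applied along convergent sequences of values of $\rho$, gives for $p,\tau>0$
\begin{equation}\label{eq:rfm}
\sup_\rho\E|\sqrt k\,e_{ij}|^p\to\gamma_p^p,\qquad
\sup_\rho\Prob[\sqrt k\,|e_{ij}|>\tau]\to\Prob[|Z|>\tau].
\end{equation}
Averaging over the pairs, we obtain $\sqrt k\,M_p\le\gamma_p+o(1)$ and $\sqrt k\,Q_\delta\le z_\delta+o(1)$, uniformly in $N$.

\subsection{Principal component analysis}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $C$, and let the first $k$ of them sum to $\theta N$.
The first $k$ principal components give a $k$-factor model, with
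\begin{equation}\label{eq:pca}
\|R-C\|^2=\sum_{j>k}\lambda_j^2\le\frac{\theta N}{k}\,(1-\theta)N\le\frac{N^2}{4k}.
\end{equation}
Hence $\sqrt k\,M_p\le\frac12+o(1)$ for $p\le2$ as $N\to\infty$.

\subsection{The best factor model}
The following results are proven as Corollary \ref{cor:main}.
They hold as $k\to\infty$, for any $N\ge k\ln^3k$.

\subsubsection{Quantiles}
For each fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:allq}
\tfrac12z_\delta-o(1)\le\sqrt k\,Q_\delta(N,k)\le z_\delta+o(1).
\end{equation}
When $\delta$ is small, it is the upper bound that is sharp.
In terms of the number of factors, all limit points of $\vep^2k(\vep,\delta)$ as $\vep\to0$ are of the form
\begin{equation}\label{eq:highq}
2\ln(1/\delta)-O(\ln\ln(1/\delta)),\qquad \delta\to0 .
\end{equation}
The corresponding value $z_\delta^2$ for the RFM has the same form.

\subsubsection{Moments}
For the moments of the error,
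\begin{equation}\label{eq:mom}
\lim\sqrt k\,M_p(N,k)=\lim\sqrt k\,M_p^*(N,k)=
\begin{cases}\gamma_p,&p>2,\\ 1/2,&p=2.\end{cases}
\end{equation}
Since $\gamma_2=1$, the optimal constant jumps by a factor of two at $p=2$.
Moreover, $\gamma_p\ge\exp\E\ln|Z|>0.52$ for all $p>0$.
Together with (\ref{eq:pca}), this shows that the RFM is asymptotically minimax for the $p$th moment if and only if $p>2$.

\subsection{Comparison of factor models}
Table \ref{tab} collects the constants.
The ratio of the numbers of factors needed by two models is the square of the ratio of their errors.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Measure of error & Random factors & Best fitted factors\\
\hline
Median absolute error & $0.674$ & between $0.337$ and $0.674$\\
Mean absolute error & $0.798$ & between $0.399$ and $0.5$\\
Root mean square error & $1$ & $0.5$\\
$p$th mean, $p>2$ & $\gamma_p$ & $\gamma_p$\\
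Quantile $1-\delta$, $\delta\to0$ & $\sim\sqrt{2\ln(1/\delta)}$ & $\sim\sqrt{2\ln(1/\delta)}$\\
\hline
\end{tabular}
\caption{Worst-case errors for large $k$, in units of $k^{-1/2}$.}
\label{tab}
\end{table}

\section{Application to a market of independent sectors}\label{sec:sector}

\subsection{The data}
Fix an integer $m\ge1$ and a number $c>0$, and put $b=\lceil k/c\rceil$ and $d=mb$.
Split $\R^d$ into $m$ coordinate subspaces of dimension $b$, which we call sectors.
Let $\mu_s$ be the uniform distribution on the unit sphere of sector $s$, and let $\mu=m^{-1}\sum_s\mu_s$.
Divide the $N$ time-series as evenly as possible among the sectors, and draw each $x_i$ independently from the distribution of its sector.
We call the resulting $C$ the \emph{sector matrix}.

The main case is $1\ll c\ll m$.
Then only a fraction $1/m$ of the pairs are correlated, and their correlations are of size $\sqrt{c/k}$.
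They contribute little to the mean square error.
However, a model that must keep large errors rare has to reproduce them.

\subsection{Reproduction by a linear map}
Suppose first that $R_{ij}=x_i^TMx_j$, where $M$ is a $d\times d$ matrix of rank at most $k$.
Denote the $b\times b$ blocks of a matrix by subscripts $ss'$, and set
\begin{equation}\label{eq:w}
w_{ss'}=\frac cb\,\|(M-I)_{ss'}\|^2 .
\end{equation}
The mean square error between sectors $s$ and $s'$ is approximately $w_{ss'}/k$.
Let $\beta=\tr M/d$.
The squares of the diagonal elements of $M-I$ sum to at least $d(1-\beta)^2$.
The rank bound gives $\|M\|^2\ge\beta^2d^2/k$, and thus $\|M-I\|^2\ge\beta^2d^2/k+d(1-2\beta)$.
Since $cb\ge k$, it follows that
\begin{equation}\label{eq:W}
\frac1m\sum_sw_{ss}\ge c(1-\beta)^2,\qquad
\frac1{m^2}\sum_{s,s'}w_{ss'}\ge\beta^2+\frac cm(1-2\beta).
\end{equation}
Let $\mathcal W(m,c)$ be the set of nonnegative $m\times m$ arrays that satisfy (\ref{eq:W}) for some $\beta\in\R$.

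When $1\ll c\ll m$, accuracy within the sectors forces $\beta\approx1$.
The second inequality then forces an error variance of about $1/k$ between the sectors, which is that of the RFM.

\section{Universality}\label{sec:univ}

The above computation covers only linear maps, and it bounds only a variance.
A variance gives no lower bound for a quantile, since it may come from a few very large errors.
Nor does it give the constant $\gamma_p$, since all the errors might have the same modulus.

Both difficulties are removed by Theorem \ref{th:univ}.
Let $F$ and $G$ be arbitrary independent bounded random vectors of dimension $O(k)$ and squared length $O(k)$.
The theorem attaches to each of them a random label, which carries an arbitrarily small amount of information per coordinate.
Given the labels, the distribution of $F\cdot G/\sqrt k$ is approximately that of
\[
(\text{a function of }F)+(\text{a function of }G)+\sqrt v\,Z ,
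\]
where $v$ is the variance of the inner product of the centered vectors, divided by $k$.

The error $f_i\cdot f_j-x_i\cdot x_j$ of a randomly chosen pair is an inner product of independent vectors, so the theorem applies to it.
Because the labels carry little information, the data vectors remain spread over almost all directions of their sectors.
A regression of the loadings on the data then bounds $v$ from below by the variance (\ref{eq:w}) of a linear map.
\citet{tlv} observed that the errors hardly depend on the distribution from which the factors are drawn.
Here we find that a Gaussian component persists even when the factors are fitted.

\section{Discussion}

\subsection{Randomness of factors}
In the worst case, fitting saves at most a factor of four in the number of factors, at any quantile of the error.
The ratio tends to one as the quantile increases, and it equals one for every moment above the second.
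These are minimax statements.
For a particular data set with a few dominant eigenvalues, fitted factors can of course do much better.
Still, the hard example is a simple one: it consists of independent sectors of noise, and it needs only slightly more time-series than factors.

\subsection{Accuracy, revisited}
Two questions remain open.
First, we have not found the exact constant at a fixed quantile or for $p<2$.
Second, the limits in (\ref{eq:highq}) are taken in order, and we do not prove a bound that is uniform when $\vep$ and $\delta$ tend to zero together.

\appendix

\section{Accuracy of the best factor model}

A \emph{cut-off loss} is a nondecreasing Lipschitz function $\ell:[0,\infty)\to[0,\infty)$ that is eventually constant.
For such a function, let
\[
\Lambda(\ell)=\inf_{w\in\mathcal W(m,c)}\frac1{m^2}\sum_{s,s'}\E\,\ell\bigl(\sqrt{w_{ss'}}\,|Z|\bigr).
\]

\begin{theorem}\label{th:main}
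Fix $m$ and $c$.
There is $c_1=c_1(m,c)$ such that the following holds for all $K,\eta>0$ and every cut-off loss $\ell$.
If $k\to\infty$ and $N\ge k\ln^3k$, then with probability tending to one the sector matrix satisfies $\|C\|^2\le c_1N^2/k$, and
\[
\Av\ell\bigl(\sqrt k\,|R_{ij}-C_{ij}|\bigr)\ge\Lambda(\ell)-\eta
\]
for every matrix $R$ of rank at most $k$ with $\|R\|_*\le KN$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $k\to\infty$ and $N\ge k\ln^3k$.
\begin{enumerate}
\item For $\delta\in(0,1)$, the bounds (\ref{eq:allq}) hold. If $r\ge4$ is an integer and $r^6\delta<1$, then also
\[
\liminf\sqrt k\,Q_\delta(N,k)\ge\sqrt{1-3/r}\;z_{r^6\delta}.
\]
\item The limit points of $\vep^2k(\vep,\delta)$ as $\vep\to0$ lie in $[z_\delta^2/4,z_\delta^2]$ and satisfy (\ref{eq:highq}).
\item For $p\ge2$, the limits (\ref{eq:mom}) hold.
\item For $0<p<2$, the limit points of $\sqrt k\,M_p(N,k)$ lie in $[\gamma_p/2,1/2]$.
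\end{enumerate}
\end{corollary}

\noindent{\it Proof of the Corollary:}\ \
The upper bounds follow from (\ref{eq:rfm}) and (\ref{eq:pca}).
For the lower bounds, note that a factor model has $\|R\|_*=\tr R\le N$, so the Theorem applies with $K=1$.

We first evaluate two choices of the parameters.
If $m=1$ and $c=1/2$, then (\ref{eq:W}) gives $w_{11}\ge\beta^2-\beta+\frac12\ge\frac14$. Hence
\begin{equation}\label{eq:L1}
\Lambda(\ell)\ge\E\,\ell(|Z|/2).
\end{equation}
Next let $m=r^3$ and $c=r^2$.
If all $w_{ss'}\le1$, the first inequality in (\ref{eq:W}) gives $\beta\ge1-1/r$, and the second then shows that the average of $w$ is at least $1-3/r$.
Thus some element of $w$ is always at least $1-3/r$, and
\begin{equation}\label{eq:L2}
\Lambda(\ell)\ge r^{-6}\,\E\,\ell\bigl(\sqrt{1-3/r}\,|Z|\bigr).
\end{equation}

Suppose that $\sqrt k\,Q_\delta<\tau$ along a subsequence.
Then $\Lambda(\ell)\le\delta$ for every cut-off loss $\ell\le\mathbf 1_{(\tau,\infty)}$.
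Letting $\ell$ increase to this indicator in (\ref{eq:L1}) and (\ref{eq:L2}) yields $2\tau\ge z_\delta$ and $\tau\ge\sqrt{1-3/r}\,z_{r^6\delta}$.
This proves item 1.

The quantity $\sup_NQ_\delta(N,k)$ is nonincreasing in $k$, and it is positive by item 1.
Therefore $k(\vep,\delta)\to\infty$ as $\vep\to0$, and item 1 gives lower bounds for $\vep\sqrt{k(\vep,\delta)}$.
Item 2 follows by taking $r=\lceil\ln(1/\delta)\rceil$ and using $z_\delta^2=2\ln(1/\delta)-\ln\ln(1/\delta)+O(1)$.
Item 4 follows from (\ref{eq:L1}) by letting $\ell(u)$ increase to $u^p$.

For item 3, we check that the Theorem also covers an arbitrary $R$ of rank at most $k$.
We may assume that $\sqrt k(\Av|e_{ij}|^p)^{1/p}\le2\gamma_p$.
Since $p\ge2$ and $\|C\|^2\le c_1N^2/k$, the off-diagonal part $R^\circ$ of $R$ satisfies $\|R^\circ\|=O(N/\sqrt k)$.
The diagonal part of $R$ is at distance $\|R^\circ\|$ from the matrix $R$ of rank at most $k$.
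By the Eckart--Young theorem, the squares of its elements, apart from the $k$ largest ones, sum to at most $\|R^\circ\|^2$.
Replace the corresponding $k$ rows and columns of $R$ by zero.
This changes a fraction at most $2k/N\to0$ of the pairs.
The new matrix has rank at most $k$, and its norm $\|\cdot\|_*$ is at most $\sqrt{2k}\,\|R^\circ\|=O(N)$.
With $\ell_T(u)=\min(u^p,T)$, we conclude that for all $m$ and $c$
\begin{equation}\label{eq:star}
\liminf\,(\sqrt k\,M_p^*)^p\ge\lim_{T\to\infty}\Lambda(\ell_T).
\end{equation}
For $p=2$, the claim now follows from (\ref{eq:L1}).

Let $p>2$.
If an array has an element larger than $m^2$, its value in the definition of $\Lambda(\ell_T)$ is at least $m^{-2}\E\ell_T(m|Z|)$, which tends to $m^{p-2}\gamma_p^p\ge\gamma_p^p$.
On the other arrays, the convergence as $T\to\infty$ is uniform.
Hence the right side of (\ref{eq:star}) is at least
\begin{equation}\label{eq:minp}
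\gamma_p^p\min\Bigl\{1,\ \inf_{w\in\mathcal W(m,c)}m^{-2}\sum_{s,s'}w_{ss'}^{p/2}\Bigr\}.
\end{equation}
Choose $c=m^{1/2+1/p}$, and suppose that $m^{-2}\sum w_{ss'}^{p/2}\le1$.
Jensen's inequality on the diagonal gives $c(1-\beta)^2\le m^{2/p}$.
Thus $(1-\beta)^2$ and $c/m$ are both at most $m^{1/p-1/2}$, which tends to zero as $m\to\infty$.
By (\ref{eq:W}) and Jensen's inequality, (\ref{eq:minp}) then tends to $\gamma_p^p$. \qed

\medskip
\noindent{\it Proof of the Theorem:}\ \
We may assume that $\ell\le1$ and $\eta<1/4$.
It suffices to prove the inequality with $\eta$ replaced by a quantity that tends to zero with $\eta$.
Constants in $O(\cdot)$ may depend on $m,c,K,\eta,\ell$.

We use two standard facts about the unit sphere of $\R^b$ \citep[Theorems 4.6.1 and 5.1.4]{ver}.
For at least $b$ independent uniform points, the empirical second moment matrix has operator norm at most an absolute constant times $1/b$, with probability tending to one as $b\to\infty$.
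A $1$-Lipschitz function of a uniform point has subgaussian deviations from its mean, with variance parameter $O(1/b)$.

By the first fact, we may assume that
\begin{equation}\label{eq:adm}
\Bigl\|\frac1N\sum_ix_ix_i^T\Bigr\|_{\rm op}\le\frac{c_1}k,
\end{equation}
where $c_1\ge c/m$ depends only on $m$ and $c$.
Then $\|C\|^2\le\|C\|_{\rm op}\tr C\le c_1N^2/k$.

\smallskip
\emph{Step 1: bounded loadings.}
The singular value decomposition gives $R_{ij}=f_i\cdot g_j$, with $f_i,g_j\in\R^k$ and $\sum|f_i|^2=\sum|g_j|^2\le KN$.
Replace by zero all vectors longer than $K_1=\sqrt{K/\eta}$.
This changes the average loss by at most $2\eta$.
Including the pairs $i=j$ in the average changes it by $o(1)$.

\smallskip
\emph{Step 2: from the sample to the distribution.}
This step follows the sampling arguments used for dense optimization problems \citep{avkk}.
Let $\mathcal D$ be the product of the ball of radius $K_1$ in $\R^k$ and the unit sphere of $\R^d$, and set
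\[
h\bigl((f,x),(g,y)\bigr)=\ell\bigl(\sqrt k\,|f\cdot g-x\cdot y|\bigr).
\]
The function $h$ is symmetric and $O(\sqrt k)$-Lipschitz.
For a probability measure $\nu$ on $\mathcal D$, define
\[
\Psi_\nu(x)=\min_{|f|\le K_1}\int h\bigl((f,x),\cdot\bigr)\,d\nu .
\]
Call $\nu$ admissible if $\|\int yy^T\,d\nu(g,y)\|_{\rm op}\le c_1/k$.
In that case $\Psi_\nu$ is $O(1)$-Lipschitz, by the Cauchy--Schwarz inequality.
We claim that, with probability tending to one,
\begin{equation}\label{eq:ulln}
\Bigl|\frac1N\sum_i\Psi_\nu(x_i)-\int\Psi_\nu\,d\mu\Bigr|\le10\eta\qquad\text{for all admissible }\nu .
\end{equation}

Take a $1/k$-net of $\mathcal D$ with $\exp(O(k\ln k))$ points.
By Hoeffding's inequality, every $\nu$ has a sample of $O(k\ln k)$ points that reproduces $\int h(z,\cdot)\,d\nu$ within $\eta$ for all $z$ in the net.
Moving the sample to the net, and allowing any $z\in\mathcal D$, costs $O(k^{-1/2})$.
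So every $\Psi_\nu$ is uniformly within $2\eta$ of one of $\exp(O(k^2\ln^2k))$ functions.
Hence the functions $\Psi_\nu$ with admissible $\nu$ have a uniform $4\eta$-net of this size, chosen among themselves.
For each member of this net, the second fact above shows that the sample average deviates from its mean by more than $\eta$ with probability at most $2\exp(-c_2Nk)$, for a constant $c_2>0$.
That mean differs from the integral by $O(1/N)$.
Since $N\ge k\ln^3k$, a union bound proves (\ref{eq:ulln}).

Now let $\nu$ be the empirical distribution of the points $(g_j,x_j)$.
It is admissible by (\ref{eq:adm}).
Let $f(x)$ be a measurable minimizer in $\Psi_\nu(x)$, and let $\nu'$ be the distribution of $(f(x),x)$ under $\mu$.
It is admissible because $\int xx^Td\mu=I/d$.
Two applications of (\ref{eq:ulln}) give
\begin{align*}
\frac1{N^2}\sum_{i,j}h\bigl((f_i,x_i),(g_j,x_j)\bigr)
&\ge\frac1N\sum_i\Psi_\nu(x_i)\ge\iint h\,d\nu\,d\nu'-10\eta\\
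&\ge\frac1N\sum_j\Psi_{\nu'}(x_j)-10\eta\ge\int\Psi_{\nu'}\,d\mu-20\eta .
\end{align*}
With a measurable minimizer $g(y)$ in $\Psi_{\nu'}(y)$, the last integral equals
\begin{equation}\label{eq:pop}
\frac1{m^2}\sum_{s,s'}\iint\ell\bigl(\sqrt k\,|f(x)\cdot g(y)-x\cdot y|\bigr)\,d\mu_s(x)\,d\mu_{s'}(y).
\end{equation}

\smallskip
\emph{Step 3: the Gaussian component.}
For $x\sim\mu_s$ and $y\sim\mu_{s'}$, put $F_s=\sqrt k\,(f(x),x)$ and $G_{s'}=\sqrt k\,(g(y),-y)$.
Give these $2m$ vectors the labels $\alpha_s$ and $\alpha'_{s'}$ of Theorem \ref{th:univ}, with a constant $t>0$ to be chosen below.
Take the $2m$ labelled vectors to be independent.
A tilde will denote centering by the conditional mean given the label. Let
\[
v_{ss'}=k\,\E\bigl[(\tilde f\cdot\tilde g-\tilde x\cdot\tilde y)^2\,\big|\,\alpha_s,\alpha'_{s'}\bigr],
\qquad \lambda(\sigma)=\E\,\ell(\sigma|Z|).
\]
Among intervals of a given length, the centered one has the largest Gaussian measure.
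Thus $\E\ell(|u+\sigma Z|)\ge\lambda(\sigma)$ for every $u\in\R$.
Theorem \ref{th:univ}, applied to $\psi(u)=\ell(\infty)-\ell(|u|)$, shows that (\ref{eq:pop}) is at least
\begin{equation}\label{eq:gauss}
\E\Bigl[\frac1{m^2}\sum_{s,s'}\lambda(\sqrt{v_{ss'}})\Bigr]-o(1).
\end{equation}

\smallskip
\emph{Step 4: the data remain spread out.}
Let $D$ be the relative entropy, with respect to $\mu_s$, of the distribution of $x$ given $\alpha_s$.
Since $F_s$ and $x$ determine each other, $\E D\le tk(K_1^2+1)$.
Multiply $x$ by an independent radius with the $\chi_b$ distribution.
This gives a distribution on $\R^b$ with relative entropy $D$ with respect to the standard Gaussian, and with second moment matrix $b\,\E[xx^T|\alpha_s]$.
Let $\theta_1,\dots,\theta_b$ be the eigenvalues of this matrix.
A Gaussian maximizes the entropy for given second moments, so
\[
D\ge\frac12\sum_l(\theta_l-1-\ln\theta_l).
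\]
A term with $\theta_l<1-\eta$ is at least $\eta^2/2$, so there are at most $4D/\eta^2$ such terms.
Centering changes the matrix by rank one.

Let $\Pi_s$ be the spectral projection of $\E[\tilde x\tilde x^T|\alpha_s]$ onto the eigenvalues that are at least $(1-\eta)/b$.
Its range has codimension at most $1+4D/\eta^2$ in sector $s$.
Define $\Pi'_{s'}$ in the same way from $y$, and let $\Pi=\sum_s\Pi_s$ and $\Pi'=\sum_{s'}\Pi'_{s'}$.
Choose $t$ so small that, for large $k$, the expected sum of the $2m$ codimensions is at most $\eta^3b$.
With probability at least $1-\eta$ the sum is then at most $\eta^2b$, and on this event
\begin{equation}\label{eq:good}
\|I-\Pi\Pi'\|\le\|I-\Pi\|+\|I-\Pi'\|\le2\eta\sqrt b .
\end{equation}

\smallskip
\emph{Step 5: regression.}
Fix labels for which (\ref{eq:good}) holds.
Let $A_s\Pi_s\tilde x$ be the least squares regression of $\tilde f$ on $\Pi_s\tilde x$ given $\alpha_s$, and let $A'_{s'}\Pi'_{s'}\tilde y$ be that of $\tilde g$ on $\Pi'_{s'}\tilde y$ given $\alpha'_{s'}$.
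As $\Pi_s$ is a spectral projection, the regression of $\tilde x$ itself is $\Pi_s\tilde x$, and similarly for $\tilde y$.
The matrix
\[
M=\Bigl(\sum_sA_s\Pi_s\Bigr)^T\Bigl(\sum_{s'}A'_{s'}\Pi'_{s'}\Bigr)
\]
has rank at most $k$.
Given the labels, $x$ and $y$ are independent.
Therefore the orthogonal projection in $L^2$ of $\tilde f\cdot\tilde g-\tilde x\cdot\tilde y$ onto the bilinear forms in $\Pi_s\tilde x$ and $\Pi'_{s'}\tilde y$ is $\tilde x^T(M-\Pi\Pi')\tilde y$. It follows that
\[
v_{ss'}\ge k\,\frac{(1-\eta)^2}{b^2}\,\|(M-\Pi\Pi')_{ss'}\|^2 .
\]
Define $w$ from $M$ by (\ref{eq:w}), so that $w\in\mathcal W(m,c)$.
By (\ref{eq:good}) and $cb/k\to1$, we have for large $k$
\[
\sqrt{w_{ss'}}\le\frac{\sqrt{v_{ss'}}}{1-2\eta}+2\eta\sqrt c .
\]
The function $\lambda$ is nondecreasing, bounded and continuous. Hence
\[
\omega(\eta)=\sup_{\sigma\ge0}\Bigl[\lambda\Bigl(\frac{\sigma}{1-2\eta}+2\eta\sqrt c\Bigr)-\lambda(\sigma)\Bigr]
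\]
tends to zero with $\eta$.
The expectation in (\ref{eq:gauss}) is at least $\Lambda(\ell)-\omega(\eta)-\eta$.
Together with Steps 1 and 2, this proves the Theorem. \qed

\section{Gaussian component of an inner product}

A \emph{label} of a random vector $F$ is a random variable $\alpha$ defined jointly with $F$, possibly using additional randomness.
The mutual information $\mathcal I(F;\alpha)$ is the expected relative entropy of the conditional distribution of $F$ with respect to its unconditional distribution.
We write $\tilde F=F-\E[F|\alpha]$.

\begin{theorem}\label{th:univ}
Fix $t>0$.
Every bounded random vector $F$ can be given a label $\alpha$ with $\mathcal I(F;\alpha)\le t\,\E|F|^2$, in such a way that the following holds.
Let $(F,\alpha)$ and $(G,\alpha')$ be independent labelled vectors of the same dimension, at most $\kappa k$, and put
\[
X=\frac{\tilde F\cdot\tilde G}{\sqrt k},\qquad Y=\frac{F\cdot G}{\sqrt k}-X,\qquad v=\E[X^2|\alpha,\alpha'].
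\]
Then for every compactly supported Lipschitz function $\psi$, almost surely,
\[
\bigl|\E[\psi(Y+X)\,|\,\alpha,\alpha']-\E[\psi(Y+\sqrt v\,Z)\,|\,\alpha,\alpha']\bigr|\le\epsilon_k ,
\]
where the sequence $\epsilon_k\to0$ depends only on $t$, $\kappa$ and $\psi$.
\end{theorem}

A random vector $U$ is \emph{$L$-subgaussian} if $\E e^{h\cdot U}\le e^{L|h|^2/2}$ for all $h$.
It is then centered, and its covariance has operator norm at most $L$.
We call $U$ \emph{$L$-regular} if, in addition,
\[
\Var(U^THU)\le L^2\|H\|^2\qquad\text{for all matrices }H .
\]
It suffices to check this for symmetric $H$.
The first lemma produces regular vectors.
The second shows that their moments obey Wick's product rule to leading order.

\begin{lemma}\label{lem:dec}
For every bounded $F$ and $t>0$ there is a label $\alpha$ with $\mathcal I(F;\alpha)\le t\,\E|F|^2$ such that, given $\alpha$, the vector $\tilde F$ is almost surely $(2/t)$-regular.
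\end{lemma}

\begin{lemma}\label{lem:wick}
Let $U\in\R^n$ be bounded and $L$-regular, with covariance $\Gamma$.
Let $W_j$ be the $j$th moment tensor of $N(0,\Gamma)$.
Then for fixed $j$ and $L$, as $n\to\infty$,
\[
\bigl\|\E[\chi\,U^{\otimes j}]-\E[\chi]\,W_j\bigr\|=o(n^{j/4}),
\]
uniformly over $U$ and over complex functions $\chi=\chi(U)$ with $|\chi|\le1$.
\end{lemma}

\noindent{\it Proof of the Theorem:}\ \
Take the labels of Lemma \ref{lem:dec} and condition on them.
Then $\tilde F$ and $\tilde G$ are independent and $L$-regular, with $L=2/t$.
Pad them with zeros to dimension $n=\lceil\kappa k\rceil$.
Let $\Gamma,\Gamma'$ be their covariances and $W_j,W_j'$ the Gaussian moment tensors.
By Wick's rule, the norms of $W_j$ and $W'_j$ are $O(n^{j/4})$.
Also, $v=\tr(\Gamma\Gamma')/k$ is bounded.

The variable $Y$ is the sum of a function of $\tilde F$ and a function of $\tilde G$.
For real $\theta$ we can thus write $e^{i\theta Y}=\chi(\tilde F)\chi'(\tilde G)$, with $|\chi|=|\chi'|=1$.
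Using the bilinear pairing of tensors, Lemma \ref{lem:wick} gives
\[
\E[e^{i\theta Y}X^j]=k^{-j/2}\bigl\langle\E[\chi\tilde F^{\otimes j}],\E[\chi'\tilde G^{\otimes j}]\bigr\rangle
=\E[e^{i\theta Y}]\,k^{-j/2}\langle W_j,W'_j\rangle+o(1).
\]
The number $k^{-j/2}\langle W_j,W'_j\rangle$ is the $j$th moment of $k^{-1/2}\sum_l\sigma_l\zeta_l\zeta'_l$.
Here the $\zeta_l,\zeta'_l$ are independent standard normal variables, and the $\sigma_l\le L$ are the singular values of $\Gamma^{1/2}\Gamma'^{1/2}$.
This sum has variance $v$, and its cumulant of order $q\ge3$ is $O(k^{1-q/2})$. Therefore
\[
\E[e^{i\theta Y}X^j]=\E[e^{i\theta Y}]\,\E[(\sqrt v\,Z)^j]+o(1).
\]
Expand $e^{i\theta X}$ and $e^{i\theta\sqrt vZ}$ up to order $2q-1$, and bound the remainders by the moments of order $2q$.
We obtain
\[
\bigl|\E e^{i\theta(Y+X)}-\E e^{i\theta(Y+\sqrt vZ)}\bigr|\le\frac{2(v\theta^2/2)^q}{q!}+o(1).
\]
As $q$ is arbitrary, the left side tends to zero for each $\theta$, along any sequence of pairs of $L$-regular vectors.
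Both $\psi$ and $\psi'$ are in $L^2$, so the Fourier transform of $\psi$ is integrable.
Fourier inversion and dominated convergence finish the proof. \qed

\medskip
\noindent{\it Proof of Lemma \ref{lem:dec}:}\ \
Consider parameters $\vartheta=(u,A)$, where $u$ is a vector and $A$ is a symmetric matrix with $\|A\|_{\rm op}\le1/2$. Put
\[
\phi_\vartheta(z)=\exp\bigl(-t(z-u)^T(I-A)(z-u)-2\|A\|^2\bigr)\le1 .
\]
Compactify the parameter set by one point, at which $\phi=0$.
For a probability measure $\pi$ on this compact set, let $q_\pi=\int\phi_\vartheta\,d\pi(\vartheta)$.
By Fatou's lemma, $\E\ln q_\pi(F)$ is weakly upper semicontinuous in $\pi$.
Let $\pi$ be a maximizer, and write $q=q_\pi$.
Comparison with $\vartheta=(0,0)$ gives $\E\ln q(F)\ge-t\,\E|F|^2$.
In particular $q$ is positive, and by continuity it is bounded away from zero on the support of $F$.

Differentiating in the direction of a point mass gives
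\begin{equation}\label{eq:kkt}
\E[\phi_\vartheta(F)/q(F)]\le1\qquad\text{for all }\vartheta .
\end{equation}
The $\pi$-average of the left side is one, so equality holds $\pi$-almost everywhere.
Let $(F,\alpha)$ have density $\phi_\alpha(F)/q(F)$ with respect to the product of the distribution of $F$ and $\pi$.
This preserves both marginals, and
\[
\mathcal I(F;\alpha)=\E\ln\frac{\phi_\alpha(F)}{q(F)}\le t\,\E|F|^2 .
\]

From now on condition on $\alpha=(u,A)$, and put $U=F-u$.
Inequality (\ref{eq:kkt}) becomes
\begin{equation}\label{eq:ratio}
\E[\phi_\vartheta(F)/\phi_\alpha(F)]\le1\qquad\text{for all }\vartheta .
\end{equation}
The choice $\vartheta=(u+(2t)^{-1}(I-A)^{-1}h,\,A)$ gives
\[
\E e^{h\cdot U}\le\exp\Bigl(\frac{h^T(I-A)^{-1}h}{4t}\Bigr)\le e^{|h|^2/(2t)} .
\]
Thus $U=\tilde F$ is $(1/t)$-subgaussian, and its covariance $\Gamma$ satisfies $\|\Gamma\|_{\rm op}\le1/t$.

Next take $\vartheta=(u,A')$ in (\ref{eq:ratio}).
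By Jensen's inequality, $A$ maximizes $t\tr(\Gamma A')-2\|A'\|^2$ over the allowed $A'$.
The unconstrained maximizer $t\Gamma/4$ has operator norm at most $1/4$, so $A=t\Gamma/4$.
We may therefore take $A'=A+H$ for every small symmetric $H$. This gives
\[
\E\exp\bigl(t(U^THU-\tr\Gamma H)\bigr)\le e^{2\|H\|^2}.
\]
Comparing the second order terms yields $\Var(U^THU)\le4\|H\|^2/t^2$. \qed

\medskip
\noindent{\it Proof of Lemma \ref{lem:wick}:}\ \
In this proof a prime denotes an independent copy, and $\|\cdot\|_q$ is the $L^q$ norm.
We use three elementary facts.
\begin{enumerate}
\item[(i)] For real $\chi$, we have $\|\E[\chi\,X_1\otimes\dots\otimes X_j]\|^2=\E[\chi\chi'\prod_lX_l\cdot X_l']$.
\item[(ii)] If $X$ is $O(1)$-subgaussian and supported on a fixed set of $r$ coordinates, then $\|X\cdot X'\|_q=O_q(\sqrt r)$. Indeed, conditioning on $X$ bounds this norm by $O_q(\|\,|X|\,\|_q)$.
\item[(iii)] If $\E\langle X,h\rangle^2\le a\|h\|^2$ for all $h$, then $\|\E[X\otimes T]\|^2\le a\,\E\|T\|^2$ for every random tensor $T$. This follows from the Cauchy--Schwarz inequality for each coordinate of $T$.
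\end{enumerate}

Wick's rule reads $W_{j+1}=\mathcal S(\Gamma\otimes W_{j-1})$, where $\mathcal S$ sums over the $j$ ways of placing the second index in one of the positions $2,\dots,j+1$.
We will show that for $j\ge1$
\begin{equation}\label{eq:rec}
\bigl\|\E[\chi U^{\otimes(j+1)}]-\mathcal S\bigl(\Gamma\otimes\E[\chi U^{\otimes(j-1)}]\bigr)\bigr\|^2=o(n^{(j+1)/2}).
\end{equation}
The Lemma is trivial for $j=0$, and it follows from (iii) for $j=1$.
Since $\|\Gamma\|\le L\sqrt n$, (\ref{eq:rec}) then proves it by induction.
The tensor in (\ref{eq:rec}) is linear in $\chi$, so by integrating over level sets we may assume that $\chi$ is an indicator.

Fix an integer $J$, let $n\ge J$, and split the coordinates into $J$ sets of size at most $2n/J$.
Constants in $O(\cdot)$ depend only on $j$ and $L$, while those in $O_J(\cdot)$ may also depend on $J$.
Fix one of the sets, $S$.
Let $U_S$ be $U$ with the coordinates outside $S$ replaced by zero, and let $\Gamma_S=\E[U_S\otimes U]$.

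\smallskip
\emph{Revealing the coordinates in $S$.}
Given $U$, round each coordinate of $U_S$ independently to a neighbouring integer, without bias.
Call the result $V=U_S+\xi$.
Then $\E[V|U]=U_S$, and $V$ is $(L+1)$-subgaussian by Hoeffding's lemma.
It takes finitely many values.
Its coordinates are integers of bounded variance, so its entropy is $O(n/J)$.

For each value of $(V,\chi)$, apply Lemma \ref{lem:dec} with $t=1/J$ to the conditional distribution of $U$.
Let $\alpha$ consist of $V$, $\chi$ and the resulting label.
By the chain rule,
\[
\mathcal I(U;\alpha)\le O(n/J)+\ln2+\E|U|^2/J=O(n/J).
\]
Put $\bar U=\E[U|\alpha]$, $\tilde U=U-\bar U$ and $T_l=\E[\tilde U^{\otimes l}|\alpha]$.
Given $\alpha$, the vector $\tilde U$ is $2J$-subgaussian, so (i) and (ii) give
\begin{equation}\label{eq:T}
\|T_l\|^2=O_J(n^{l/2}),\qquad l\le j .
\end{equation}
Unconditionally, $\bar U$ is $L$-subgaussian by Jensen's inequality, and $\tilde U$ is $4L$-subgaussian by the Cauchy--Schwarz inequality.

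Let $D$ be the relative entropy of the distribution of $U$ given $\alpha$, with respect to that of $U$.
The Gibbs variational inequality gives $h\cdot\bar U\le D+L|h|^2/2$ for all $h$, and hence $|\bar U|^2\le2LD$.
Thus $\E(\bar U\cdot\bar U')^2\le L\,\E|\bar U|^2=O(n/J)$.
Interpolating with the $L^6$ bound from (ii), and applying (ii) also to $V$, we get
\begin{equation}\label{eq:small}
\|\bar U\cdot\bar U'\|_2=O(J^{-1/2}\sqrt n),\quad
\|\bar U\cdot\bar U'\|_3=O(J^{-1/4}\sqrt n),\quad
\|V\cdot V'\|_{12}=O(J^{-1/2}\sqrt n).
\end{equation}

\smallskip
\emph{Expansion.}
We have
\[
\E[\chi\,U_S\otimes U^{\otimes j}]=\E[\chi\,V\otimes(\bar U+\tilde U)^{\otimes j}].
\]
Expand the power, and sort the terms by the number of factors $\bar U$.

The term with no such factor is $\E[V\otimes\chi T_j]$.
By (iii) and (\ref{eq:T}), its squared norm is $O_J(n^{j/2})$.

For a term with at least two such factors, apply (i) and H\"older's inequality.
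Use the exponents $2$ and $3$ for two of the factors $\bar U\cdot\bar U'$, the exponent $12$ for $V\cdot V'$, and the exponent $12$ for the product of the other $j-2$ factors.
By (\ref{eq:small}) and (ii), the squared norm is $O(J^{-5/4}n^{(j+1)/2})$.

The terms with exactly one such factor sum to $\mathcal S\,\E[V\otimes\bar U\otimes\chi T_{j-1}]$.
Let
\[
\Delta=V\otimes\bar U-\Gamma_S=\E[V\otimes U|\alpha]-\E[V\otimes U].
\]
The regularity of $U$ implies that, for every matrix $H$,
\[
\E\langle\Delta,H\rangle^2\le\Var(V^THU)=\Var(U_S^THU)+\E(\xi^THU)^2\le(L^2+L)\|H\|^2 .
\]
By (iii) and (\ref{eq:T}), replacing $V\otimes\bar U$ by $\Gamma_S$ causes an error of squared norm $O_J(n^{(j-1)/2})$.
What remains is $\mathcal S(\Gamma_S\otimes\E[\chi\tilde U^{\otimes(j-1)}])$.

Finally, every term in the expansion of $\E[\chi(U^{\otimes(j-1)}-\tilde U^{\otimes(j-1)})]$ contains a factor $\bar U$.
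By (i), (ii) and (\ref{eq:small}), its squared norm is $O(J^{-1/2}n^{(j-1)/2})$.
Since $\|\Gamma_S\|^2=O(n/J)$, replacing $\tilde U$ by $U$ causes a further error of squared norm $O(J^{-3/2}n^{(j+1)/2})$.
Altogether,
\[
\bigl\|\E[\chi\,U_S\otimes U^{\otimes j}]-\mathcal S\bigl(\Gamma_S\otimes\E[\chi U^{\otimes(j-1)}]\bigr)\bigr\|^2
=O(J^{-5/4}n^{(j+1)/2})+O_J(n^{j/2}).
\]

\smallskip
\emph{Summation.}
The last tensor vanishes unless its first index is in $S$.
The tensors belonging to the $J$ sets are therefore orthogonal, and their squared norms add.
So the left side of (\ref{eq:rec}) is $O(J^{-1/4}n^{(j+1)/2})+O_J(n^{j/2})$.
Letting first $n\to\infty$ and then $J\to\infty$ proves (\ref{eq:rec}). \qed

\begin{remark}
The labels in Theorem \ref{th:univ} cannot be omitted.
If $F$ and $G$ are uniform on the points $\pm\sqrt k$ times the coordinate vectors of $\R^k$, then $F\cdot G/\sqrt k$ has variance one but vanishes with probability $1-1/k$.
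A label can identify such a vector completely, at the cost of $\ln(2k)$ units of information, and then $v=0$.
The data in Section \ref{sec:sector} cannot be identified so cheaply, and this is why they are hard to reproduce.
\end{remark}

\end{document}
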